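# The Approximation Threshold of Variance Reduction in Sensor Networks Shared by Many Applications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared sensor network divides its nodes among applications, each of which predicts the readings it does not receive from those it does. Existing guarantees rely on submodularity of variance reduction, or on substitutes that degenerate for general covariances. We study arbitrary covariance matrices, scaled so that all variances are at most one.

(1) When the only constraint is that every node has the same number of application slots, we give a randomized polynomial-time algorithm with expected mean squared error at most $\Phi(\mathbf{Opt})+2\sqrt{w_{\max}}$, up to any desired accuracy. Here $\Phi$ is an explicit curve and $w_{\max}$ is the largest normalized application weight.

(2) Improving on $\Phi$ at any point is NP-hard. Thus $\Phi$ is the exact threshold as $w_{\max}\to0$. In this limit, with unit variances, the variance that can be explained efficiently is $3/4$ when the optimum is close to one, and about $\phi^2$ when the optimum $\phi$ is small.

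(3) The order $\phi^2$ remains attainable on identical nodes with application-dependent memory and bandwidth demands, for any weights, if interference is bounded and every single stream fits the channel under worst-case interference.

We also determine the exact threshold for one application under a cardinality constraint.

**Keywords:** Shared Sensor Network, Variance Reduction, Determinantal Sampling, Hardness of Approximation

## 1. INTRODUCTION

When one sensor network serves many applications, no node can run them all. Each application receives some of the nodes and infers the other readings from spatial correlation. Its Quality of Monitoring (QoM) is the variance that this inference removes. Xu, Saifullah, Chen, Lu and Bhattacharya [22] posed the problem of maximizing total QoM under memory and bandwidth constraints, and gave an approximation bound close to $1/3$ for monotone submodular objectives.

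Variance reduction is monotone, but it is not submodular in general. In [22], submodularity is checked on data rather than proved. The obstacle is cancellation: two readings $z$ and $z+\delta y$ each say almost nothing about an independent quantity $y$, yet together they determine it. This leaves the underlying question open. *Given the covariance matrices, how good an allocation can be computed efficiently?*

The answer is a curve rather than a ratio. Suppose that all readings have unit variance, that each node has the same number of slots, and that bandwidth is not binding. As the largest application weight tends to zero, the best polynomial-time guarantee is as follows, unless NP = RP.

| Optimal QoM | $\to1$ | $0.9$ | $0.75$ | $0.5$ | $\phi\to0$ |
|---|---|---|---|---|---|
| Best guarantee | $3/4$ | $0.611\ldots$ | $0.424\ldots$ | $0.190\ldots$ | $(1-o(1))\phi^2$ |

The algorithm needs no assumption on conditioning, rank or correlation signs. It prices the nodes so that a determinantal sample requests no node too often, and then lets the applications sample in turn. A new trace inequality bounds the cost of this balancing.

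The lower bound hides a Label Cover instance in the measurement noise. A satisfying labeling lets every application cancel most of its noise. Without one, the noise behaves as if it were independent, and the error is governed by a random matrix equation. The two arguments give the same curve.

We also treat unequal memory demands and bandwidth constraints, up to a factor depending on interference. For classical single-application sensor placement, we obtain a second exact curve.

## 2. RELATED WORK

### 2.1 Resource Allocation

Allocation by QoM was implemented in the UMADE system [5] and analyzed in [22]. For monotone submodular utilities, dividing items among agents admits a $(1-1/e)$-approximation [21]. Variance reduction is submodular for Gaussian free fields [17], but this can fail even for diagonally dominant precision matrices [6].

Guarantees based on weak submodularity cover cardinality constraints [7], matroids [20] and multiple constraints [24]. They depend on parameters that tend to zero on ill-conditioned covariances. Our guarantees involve no such parameter.

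### 2.2 Subset Selection

With one application, the problem is column subset selection, which is NP-complete [19]. The greedy bounds of [1] depend on the conditioning of the optimal columns. Volume sampling of $k$ columns has error at most $k+1$ times that of the best rank-$k$ approximation [9].

The closest algorithmic results are those of Guruswami and Sinop [15] and of Dereziński, Khanna and Mahoney [8], who refine this bound using the spectrum. Our single-application upper bound is a short consequence of [15], and our sampler uses a node-wise form of an expectation formula in [8]. Those samplers may select a particular node with probability near one, so contending applications cannot all use them.

Bansal and Xu [3] recently ruled out any reasonable multiplicative approximation for A-optimal design under partition constraints. A ratio between errors does not determine how much of the total variance can be explained. To our knowledge, neither of the threshold curves below was previously known.

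## 3. PROBLEM FORMULATION

There are $n$ nodes and $p$ applications. Application $t$ has a weight $w_t>0$ and a positive semidefinite $n\times n$ covariance matrix $K_t$. All data are rational. We scale so that $\sum_t w_t=1$ and all diagonal entries are at most one, and write $w_{\max}=\max_t w_t$.

Represent a covariance $K$ as the Gram matrix of vectors $a_1,\dots,a_n$. For a node set $A$, let $P_A$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in A\}$. Then $d_j(A)=\|a_j-P_Aa_j\|^2$ is the conditional variance at node $j$. Define

$$Q(A)=\frac1n\sum_j\|P_Aa_j\|^2,\qquad \operatorname{err}(A)=\frac1n\sum_j d_j(A).$$

The function $nQ$ is the variance reduction of [22]. An allocation $(A_1,\dots,A_p)$ has QoM $\sum_t w_tQ_t(A_t)$ and error $\sum_t w_t\operatorname{err}_t(A_t)$. Their sum does not depend on the allocation, and equals one for unit variances. We write $\mathbf{Opt}$ for the minimum error and consider three sets of constraints.

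**$(P_1)$ Memory and bandwidth.** Each node has memory $M$. On each of its nodes, application $t$ uses memory $m_t\le M$ and produces traffic $b_t$. For every node $j$,

$$\sum_{t:\,j\in A_t}m_t\le M,\qquad \sum_i o_{ji}\sum_{t:\,i\in A_t}b_t\le C.$$

Here $o_{ji}\in[0,\Delta]$ is the load placed on $j$, by forwarding and interference, per unit of traffic originating at $i$. All traffic reaches the sink, so $o_{ji}\ge1$ for every $i$ when $j$ is the sink. This is the problem of [22] with node-independent memory and demands, after expanding its routing recursion.

**$(P_2)$ Slots.** Each node belongs to at most $c$ of the sets $A_t$, where $1\le c\le p$. This is $(P_1)$ with $m_t=1$, $M=c$ and $b_t=0$.

**$(P_3)$ One application.** Here $p=1$ and the constraint is $|A|\le k$.

DEFINITION 1. *Let $\sigma_0=0.7548\ldots$ solve $\sigma^2+\sigma^3=1$. For $0\le\varepsilon\le1$ put*

$$\Phi_1(\varepsilon)=\frac{\varepsilon+\sqrt{\varepsilon(4-3\varepsilon)}}2 .$$

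*Let $\Phi=\Phi_1$ on $[1-\sigma_0,1]$. On $[0,1-\sigma_0]$ define $\Phi$ by*

$$\Phi\!\left(\frac{1-\sigma}{\sigma^2(1+\sigma)}\right)=\frac1{\sigma^2(1+\sigma)^2},\qquad \sigma_0\le\sigma\le1 .$$

Both curves are continuous and increasing, and $\Phi(0)=1/4$. The following two theorems are our main result.

THEOREM 1. *For every $\eta>0$, a randomized algorithm running in time polynomial in the input size and $1/\eta$ returns a feasible allocation for $(P_2)$ with expected error at most*

$$\Phi(\mathbf{Opt})+2\sqrt{w_{\max}}+16\eta .$$

THEOREM 2. *Fix $\varepsilon\in[0,1)$ and $\delta>0$. For every sufficiently large fixed $p$, it is NP-hard to distinguish instances of $(P_2)$ with $\mathbf{Opt}\le\varepsilon+\delta$ from instances with $\mathbf{Opt}\ge\Phi(\varepsilon)-\delta$. This holds with $c=1$, equal weights and unit variances.*

Both proofs use one description of $\Phi$. For $\sigma,\beta\in(0,1]$, let $R(\sigma,\beta)$ be the larger root of

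$$R(1-R)=\beta\sigma(R+\sigma-1).\tag{1}$$

Substitution gives $R(\sigma,1)=\Phi_1(1-\sigma)$, and $R=1/(1+\sigma)$ when $\beta=1/(\sigma^2+\sigma^3)$. Hence for each $\varepsilon\in[0,1)$ there is $\sigma\in(0,1]$ such that

$$\beta=\min\Big\{1,\frac1{\sigma^2+\sigma^3}\Big\},\qquad \varepsilon=\beta(1-\sigma),\qquad \Phi(\varepsilon)=\beta R(\sigma,\beta).\tag{2}$$

## 4. THEORETICAL PROPERTIES

### 4.1 A trace inequality

For $\Gamma=\operatorname{diag}(\gamma_j)\succ0$, let

$$\Sigma=K-K(K+\Gamma)^{-1}K.\tag{3}$$

This is the covariance of $X\sim N(0,K)$ given $X+\xi$, where $\xi\sim N(0,\Gamma)$ is independent of $X$. We need to compare $\Sigma$ with the spectrum of $K$, although $K$ and $\Gamma$ need not commute. The next lemma does so with a separate multiplier at each node.

LEMMA 1. *For all real numbers $\tau_j$ and every orthogonal projection $P$,*

$$\sum_j\big(\Sigma_{jj}\cosh^2\tau_j-K_{jj}\sinh^2\tau_j\big)\le \operatorname{tr}((I-P)K)+\sum_j\gamma_je^{-2\tau_j}P_{jj}.$$

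PROOF. The matrix with entries

$$\frac1{\cosh(\tau_i-\tau_j)}=\frac{2e^{\tau_i}e^{\tau_j}}{e^{2\tau_i}+e^{2\tau_j}}$$

is a rescaled Cauchy matrix, so it is positive semidefinite (see [4] for this standard multiplier). Its diagonal is one. Put $\tilde P_{ij}=P_{ij}/\cosh(\tau_i-\tau_j)$. The Schur product theorem, applied to $P$ and $I-P$, gives $0\preceq\tilde P\preceq I$. Hence $\tilde P^2\preceq\tilde P$.

Let $H=\operatorname{diag}(\cosh\tau_j)$, $S=\operatorname{diag}(\sinh\tau_j)$ and $D=H-S=\operatorname{diag}(e^{-\tau_j})$. The addition formula for $\cosh$ gives $H\tilde PH-S\tilde PS=P$.

Estimate $HX$ by $\tilde PD(X+\xi)$ and put $T=H-\tilde PD$. The conditional mean is at least as accurate, so

$$\operatorname{tr}(H^2\Sigma)\le\operatorname{tr}(T^\top TK)+\operatorname{tr}(D\tilde P^2D\Gamma).$$

The last term is at most $\sum_j\gamma_je^{-2\tau_j}P_{jj}$. For the other term,

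$$T^\top T\preceq H^2-H\tilde PD-D\tilde PH+D\tilde PD=H^2-H\tilde PH+S\tilde PS=S^2+I-P.$$

Substituting proves the lemma. □

### 4.2 Supporting lines

For $\mu\in(0,1)$ and $\rho\in[0,1]$, define

$$\kappa(\rho)=\frac{(\rho-\mu)_+^2}{4\mu\rho},\qquad \psi(\rho)=\rho-(1-\rho)\kappa(\rho),$$

with $\kappa(0)=0$. Note that $1+\kappa(\rho)\le(1+\mu)^2/(4\mu)\le1/\mu$.

LEMMA 2. *For every $\varepsilon\in[0,1)$ there are $\mu\in(0,1)$ and an affine function $\ell$, of slope at least $1/(16\mu)$, such that $\ell\le\psi$ on $[0,1]$ and $\ell(\Phi(\varepsilon))=\varepsilon+\mu$.*

PROOF. Take $\sigma,\beta,R$ from (2). At $1/(1+\sigma)$, the left side of (1) minus the right side is

$$\frac{\sigma}{(1+\sigma)^2}\big(1-\beta(\sigma^2+\sigma^3)\big)\ge0 .$$

At $1$ this difference is negative. Thus $1/(1+\sigma)\le R<1$, and the first inequality is an equality when $\beta<1$.

Put $y=1-R\in(0,\sigma)$ and $\mu=yR/(2\sigma-y)$. The inequality $R\ge1/(1+\sigma)$ is equivalent to

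$$\mu\le\frac{R^2}{2-R},\tag{4}$$

again with equality when $\beta<1$. In particular $\mu\le R^{3/2}<R$.

Let $\ell$ be the tangent to $\psi$ at $R$. For $\rho\ge\mu$,

$$4\mu\psi(\rho)=\rho^2+(2\mu-1)\rho+2\mu+\mu^2-\mu^2/\rho .$$

The function $\psi$ is continuously differentiable and is linear on $[0,\mu]$. It is therefore concave on $[0,\mu^{2/3}]$ and convex on $[\mu^{2/3},1]$. The convex part contains $R$, so $\ell\le\psi$ there. Moreover, by (4),

$$4\mu\,\ell(0)=\frac{R-\mu}{R}\big(\mu(2-R)-R^2\big)\le0,$$

with equality when $\beta<1$. Thus $\ell\le\psi$ at both ends of the concave part, and hence throughout it.

Using $R-\mu=2R(\sigma-y)/(2\sigma-y)$ and then (1), we obtain

$$\psi(R)=R-\frac{(\sigma-y)^2}{2\sigma-y}=1-\sigma+\frac{\sigma(\sigma-y)}{2\sigma-y}=1-\sigma+\frac\mu\beta .$$

Hence $\ell(\beta R)=\beta\psi(R)+(1-\beta)\ell(0)=\varepsilon+\mu$.

Finally, $R\ge1/2$ and $2\mu\ge R(1-R)$. So $4\mu\psi'(R)\ge2R-1+R(1-R)\ge1/4$. □

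## 5. OPTIMIZATION ALGORITHM

### 5.1 Basic definitions

It suffices to treat $c=1$. Replacing every node by $c$ copies with identical readings and one slot each preserves the set of achievable errors.

Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,n}$ be the eigenvalues of $K_t$. The algorithm has three steps.

**Step 1.** Select the $n$ largest numbers $w_t\lambda_{t,i}$, and let $k_t$ count those belonging to $t$. Order the applications so that $k_1\le\dots\le k_p$, and put $x_t=k_t/(k_t+\dots+k_p)$.

**Step 2.** For the next application $t$, price the unallocated nodes so that a determinantal sample contains each with probability at most $x_t$.

**Step 3.** Draw the sample, enlarge it so that these probabilities equal $x_t$, and allocate it to $t$. Return to Step 2 until all applications are served.

Applications with $k_t=0$ receive nothing. Put $\varepsilon_t=\frac1n\sum_{i>k_t}\lambda_{t,i}$. No set of $k$ nodes has smaller error than the best $k$-dimensional subspace. Step 1 minimizes $\sum_tw_t\varepsilon_t$ subject to $\sum_tk_t\le n$, so

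$$\sum_tw_t\varepsilon_t\le\mathbf{Opt}.\tag{5}$$

### 5.2 Step 2: Pricing the nodes

We use standard facts about determinantal sampling [16]. For $L\succeq0$, the distribution $\Pr[B]\propto\det L_{BB}$ can be sampled in polynomial time. Its inclusion probabilities are the diagonal entries of $L(I+L)^{-1}$, and distinct inclusion events have nonpositive covariance.

In Algorithm 1, $K$ is restricted to the available set $U$. The matrix $\Sigma$ is given by (3) with prices $\gamma_j=\rho_j/x$. The loop is a monotone iteration of the kind used in power control [23].

> **Algorithm 1: Balanced sampling from $U$ at rate $x\in(0,1]$.**
>
> 1. Set $\rho_j=1$ for all $j\in U$.
> 2. While some $j$ has $\Sigma_{jj}<\rho_j-\eta$, decrease $\rho_j$ by $\eta$ and update $\Sigma$.
> 3. Draw $B\subseteq U$ with probability proportional to $\det K_{BB}/\prod_{j\in B}\gamma_j$. Let $\pi_j=\Pr[j\in B]$.
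> 4. Add each $j\notin B$ independently with probability $(x-\pi_j)/(1-\pi_j)$, and return the resulting set $A$.

LEMMA 3. *Algorithm 1 is well defined and runs in time polynomial in the input size and $1/\eta$. For distinct $i,j\in U$, we have $\Pr[j\in A]=x$ and $\Pr[i,j\notin A]\le(1-x)^2$. For every pair $(\mu,\ell)$ from Lemma 2 and every subspace $F$ of dimension at most $k$,*

$$\sum_{j\in U}\ell\big(\mathbb E\,d_j(A)\big)\le\sum_{j\in U}\operatorname{dist}(a_j,F)^2+\frac{\mu k}{x}+\frac{\eta|U|}{\mu}.$$

PROOF. Decreasing a price decreases $\Sigma$ in the semidefinite order. The loop therefore preserves $\Sigma_{jj}\le\rho_j$ and $\rho_j>0$. It stops within $|U|/\eta$ iterations, with

$$\rho_j-\eta\le\Sigma_{jj}\le\rho_j .$$

For $L=\Gamma^{-1/2}K\Gamma^{-1/2}$ we have $L(I+L)^{-1}=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\prec I$. Thus $\pi_j=\Sigma_{jj}/\gamma_j\le x$ and $\pi_j<1$. Line 4 makes the inclusion probabilities equal to $x$. It also turns the bound $\Pr[i,j\notin B]\le(1-\pi_i)(1-\pi_j)$ into the claimed bound for pairs.

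For $j\notin B$, adding $j$ multiplies the Gram determinant by $d_j(B)$. Hence $\Pr[B]\,d_j(B)=\gamma_j\Pr[B\cup\{j\}]$. Summing over $B$ gives

$$\mathbb E\,d_j(A)\le\mathbb E\,d_j(B)=\gamma_j\pi_j=\Sigma_{jj}\le\rho_j .$$

Apply Lemma 1 with $e^{-2\tau_j}=\min\{1,\mu/\rho_j\}$, and with $P$ projecting onto the top $\min\{k,|U|\}$ eigenvectors of $K$. Since $\gamma_je^{-2\tau_j}\le\mu/x$, the right side is at most $\sum_{j\in U}\operatorname{dist}(a_j,F)^2+\mu k/x$.

On the left side, $\sinh^2\tau_j=\kappa(\rho_j)$ and $K_{jj}\le1$. So the $j$th term is at least

$$(1+\kappa(\rho_j))(\rho_j-\eta)-\kappa(\rho_j)\ge\psi(\rho_j)-\frac\eta\mu\ge\ell\big(\mathbb E\,d_j(A)\big)-\frac\eta\mu .$$

The last step uses $\ell\le\psi$ and the fact that $\ell$ is increasing. □

### 5.3 Step 3: From available nodes to all nodes

Lemma 3 controls the error only at nodes that are still available. Because the earlier samples were balanced, these nodes represent the whole network.

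PROOF OF THEOREM 1. The sets $A_t$ are disjoint, so the allocation is feasible. The bound is trivial if $\mathbf{Opt}=1$. Otherwise take $(\mu,\ell)$ from Lemma 2 with $\varepsilon=\mathbf{Opt}$.

Let $U_t$ be the set available to application $t$, and put $u_t=(k_t+\dots+k_p)/n$. Since $u_{t+1}=u_t(1-x_t)$, Lemma 3 and induction give

$$\Pr[j\in U_t]=u_t,\qquad \Pr[i,j\in U_t]\le u_t^2\quad(i\ne j),\qquad \mathbb E|A_t|=k_t.\tag{6}$$

Fix $t$ and use the vectors of $K_t$. Put $\omega_j=\mathbf 1[j\in U_t]/u_t$ and

$$\bar e_t=\frac1n\,\mathbb E\sum_j\omega_jd_j(A_t).$$

Apply Lemma 3 conditionally on $U_t$, taking for $F$ the best subspace of dimension at most $k_t$ for all $n$ vectors. Take expectations and divide by $\mathbb E|U_t|=nu_t=k_t/x_t$. As $\ell$ is affine,

$$\ell(\bar e_t)\le\varepsilon_t+\mu+\eta/\mu .$$

This also holds when $k_t=0$, because then $\bar e_t=\varepsilon_t$ and $\ell(\rho)\le\psi(\rho)\le\rho$. Averaging with weights $w_t$, and using (5) and Lemma 2, we get

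$$\sum_tw_t\bar e_t\le\Phi(\mathbf{Opt})+16\eta.\tag{7}$$

We pass to all nodes by comparing covariances, as in [13]. Let $D_t=\sum_j(\omega_j-1)a_ja_j^\top$. By (6),

$$\mathbb E\|D_t\|_F^2=\sum_{i,j}\operatorname{Cov}(\omega_i,\omega_j)\langle a_i,a_j\rangle^2\le n/u_t .$$

Since $\mathbb E\,\omega_j=1$ and $\|P_{A_t}\|_F^2\le|A_t|$, Cauchy–Schwarz gives

$$\mathbb E\operatorname{err}_t(A_t)-\bar e_t=\frac1n\,\mathbb E\operatorname{tr}(P_{A_t}D_t)\le\frac1n\sqrt{k_tn/u_t}=\sqrt{x_t}.$$

Put $s_t=w_t+\dots+w_p$ and $s_{p+1}=0$. The ordering in Step 1 gives $x_t\le1/(p-t+1)\le w_{\max}/s_t$. Hence

$$\sum_tw_t\sqrt{x_t}\le2\sqrt{w_{\max}}\sum_t\big(\sqrt{s_t}-\sqrt{s_{t+1}}\big)=2\sqrt{w_{\max}} .$$

Adding this to (7) completes the proof. □

### 5.4 Other resource constraints

THEOREM 3. *Consider $(P_1)$ with $b_t\le C/\Delta$ for all $t$, and let $\phi$ be the optimal QoM. For any number of applications and any weights, a randomized polynomial-time algorithm returns a feasible allocation with expected QoM at least*

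$$\frac{\phi^2}{4(1+\Delta)(1+\phi)} .$$

PROOF. Fix an application. Let $A$ be a uniformly random $k$-set, and put $x=k/n$. Let $v$ be a unit eigenvector of $\sum_ja_ja_j^\top$ with eigenvalue $\lambda$. The vector $y=\sum_{j\in A}\langle a_j,v\rangle a_j$ lies in the range of $P_A$. All pairs of nodes are selected with the same probability, which is at most $x^2$. Therefore

$$\mathbb E\langle y,v\rangle=x\lambda,\qquad \mathbb E\|y\|^2\le x^2\lambda^2+x\lambda .$$

By Cauchy–Schwarz, $\mathbb E\|P_Av\|^2\ge x\lambda/(1+x\lambda)$. Multiplying by $\lambda/n$ and summing over eigenvectors,

$$\mathbb E\,Q_t(A)\ge G_t(k):=\frac1n\sum_i\frac{k\lambda_{t,i}^2}{n+k\lambda_{t,i}} .$$

The function $G_t$ is nondecreasing and concave, with $G_t(0)=0$.

Suppose the optimum gives $k_t^*$ nodes and QoM $\phi_t$ to application $t$. Its top $k_t^*$ eigenvalues sum to at least $n\phi_t$, so convexity in $\lambda$ gives $G_t(k_t^*)\ge\phi_t^2/(1+\phi_t)$. By Jensen's inequality, $\sum_tw_tG_t(k_t^*)\ge\phi^2/(1+\phi)$.

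For $1\le i\le n$, create a knapsack item $(t,i)$ with value $w_t(G_t(i)-G_t(i-1))$ and size $\max\{m_t/(nM),\Delta b_t/C\}\le1$. The memory and sink constraints show that the items with $i\le k_t^*$ have total size at most $1+\Delta$. For capacity one, the usual greedy rule obtains half of the fractional optimum. By concavity, it yields counts $k_t\le n$ with

$$\sum_tm_tk_t\le nM,\qquad \sum_tb_tk_t\le \frac C\Delta,\qquad \sum_tw_tG_t(k_t)\ge\frac{\phi^2}{2(1+\Delta)(1+\phi)} .$$

List $k_t$ consecutive copies of each application, in decreasing order of $m_t$. Deal them cyclically to a uniformly random ordering of the nodes. With equal probability, keep only the first round or only the later rounds.

The first round fits in memory. Each later copy is no larger than the average of the preceding round, so the later rounds also fit. The bandwidth constraints hold because total traffic is at most $C/\Delta$.

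Application $t$ receives a uniformly random set of size $k_t'$ or $k_t''$, where $k_t'+k_t''=k_t$. Concavity gives $G_t(k_t')+G_t(k_t'')\ge G_t(k_t)$, which proves the bound. □

THEOREM 4. *For $(P_3)$, expected error at most $\Phi_1(\mathbf{Opt})$ is achievable in polynomial time. For every $\varepsilon\in[0,1)$ and $\delta>0$, it is NP-hard to distinguish $\mathbf{Opt}\le\varepsilon+\delta$ from $\mathbf{Opt}\ge\Phi_1(\varepsilon)-\delta$, even with unit variances.*

PROOF OF THE UPPER BOUND. If $\operatorname{rank}K\le k$, choose a basis. Otherwise use volume sampling, which draws a $k$-set with probability proportional to $\det K_{AA}$ in polynomial time. Its expected error is $(k+1)e_{k+1}/e_k$, where $e_i$ is the $i$th elementary symmetric polynomial in the eigenvalues of $K/n$. This ratio is Schur-concave [15].

Let $a$ be the mean of the top $k$ eigenvalues and $b$ the sum of the others. Then $0<b\le\mathbf{Opt}$ and $ka\le1-b$. The ratio does not decrease if we replace each top eigenvalue by $a$ and spread $b$ evenly over arbitrarily many entries. In the limit, $\sum_ie_iz^i$ becomes $f(z)=(1+az)^ke^{bz}$. So the expected error is at most $\rho=f_{k+1}/f_k$, where $f_i=f^{(i)}(0)$.

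Differentiating $(1+az)f'=(ka+b+abz)f$ a total of $k$ times at zero gives $f_{k+1}=bf_k+kab\,f_{k-1}$. Newton's inequalities give $f_{k-1}f_{k+1}\le f_k^2$. Hence $\rho^2\le b\rho+b(1-b)$, so $\rho\le\Phi_1(b)\le\Phi_1(\mathbf{Opt})$. □

The lower bound is proved in Section 6.4.

## 6. EVALUATION: A MATCHING LOWER BOUND

We now compare our algorithm with all polynomial-time algorithms.

Fix a rational $\beta\in(0,1]$ and a number $\sigma\in(0,1)$ with $\sqrt\sigma$ and $\sqrt{1-\sigma}$ rational. Fix a small $\delta>0$ such that $r=1/\delta$ is an integer. Constants in $O(\cdot)$ depend only on $\sigma$ and $\beta$.

Put $\theta=\sigma/(1-\sigma)$, and let $h:[0,\infty)\to[0,1)$ be the inverse of

$$y\mapsto y+\frac{y}{\theta(1-y)} .$$

Then $h$ is increasing and concave. Substitution in (1) shows that

$$1-\sigma h(\beta)=R(\sigma,\beta).\tag{8}$$

### 6.1 The construction

The first ingredient is a constant-size set of signal vectors in which no subset is unusually informative. Its proof uses the standard leave-one-out derivation of the Marchenko–Pastur equation, with concentration as in [14].

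LEMMA 4. *For all sufficiently large $p$, and then all sufficiently large $k$ with $\beta k$ integral, there are $pk$ rational unit vectors $g_j\in\mathbb R^k$ with the following properties. They form $p$ blocks of size $k$, and $\beta k$ vectors in each block are called primary.*

*(a) Every block is a basis.*

*(b) $\sum_{j\text{ primary}}g_jg_j^\top\preceq(\beta+\delta)p\,I$.*

*(c) Every subset $J$ satisfies $\operatorname{tr}\big(I+\theta\sum_{j\in J}g_jg_j^\top\big)^{-1}\ge k\big(1-h(|J|/k)-\delta\big)$.*

PROOF. Draw the vectors independently from $N(0,I/k)$. Fix $J$, let $B$ be the inverse in (c), and let $B_j$ be the same inverse with $j$ omitted. The Sherman–Morrison formula gives $\operatorname{tr}B_j\le\operatorname{tr}B+1$ and

$$k-\operatorname{tr}B=\sum_{j\in J}\frac{\theta g_j^\top B_jg_j}{1+\theta g_j^\top B_jg_j}.$$

Put $m=(\mathbb E\operatorname{tr}B+1)/k$. Jensen's inequality gives $1-m\le\frac{|J|}k\cdot\frac{\theta m}{1+\theta m}$, and hence $1-m\le h(|J|/k)$.

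Let $G$ have columns $g_j$, $j\in J$. The gradient of $\operatorname{tr}B$ in $G$ is $-2\theta B^2G$, whose Frobenius norm is at most $\sqrt{\theta k}$. By Gaussian concentration, $\operatorname{tr}B$ falls $\delta k/4$ below its mean with probability at most $\exp(-\delta^2k^2/(32\theta))$. A union bound over the $2^{pk}$ subsets proves (c), with $\delta/2$ in place of $\delta$, with probability tending to one as $k\to\infty$.

Property (a) holds almost surely. With probability tending to one, the matrix in (b) has norm at most $(1+\sqrt{\beta p})^2+o(1)$, and all vectors have length $1+o(1)$. Normalizing the vectors changes each sum of outer products by a factor $1+o(1)$ in the semidefinite order. For large $p$, all the inequalities remain strict, so we may move to nearby rational points of the sphere. □

We reduce from Label Cover. An instance is a biregular bipartite graph on $(Y,Y')$, with an alphabet $\Lambda$ and a map $\pi_{uv}:\Lambda\to\Lambda$ on each edge. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u\in Y$ to that of $v\in Y'$. For every $s>0$ there is a fixed $\Lambda$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges [2, 18]. We take $s=\delta^{21}$.

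**Cells.** We group the edges as in Feige's multi-prover construction [12].

- A *variable* is a pair $(u,i)\in Y\times[r]$. A *literal* is a variable together with a label.
- A *cell* is a tuple $e=(v,u_1,\dots,u_r)$, where $v\in Y'$ and the $u_i$ are neighbors of $v$, with repetition allowed. It contains the $r$ variables $(u_i,i)$.
- An *assignment* of $e$ labels these variables so that all $r$ labels project to the same label of $v$.

Let $N$ be the number of cells. Each variable lies in $D=N/|Y|$ cells. We may assume that every cell has an assignment, since otherwise the instance is recognizably unsatisfiable. Take $p\ge\max\{|\Lambda|^r,\delta^{-3}\}$ large enough for Lemma 4. For each cell, fix a surjection $\alpha_e$ from $\mathbb Z_p$ onto its assignments.

**Signals.** Each cell has $pk$ nodes, carrying the vectors of Lemma 4 in a separate copy $W_e$ of $\mathbb R^k$. Index the blocks and the applications by $\mathbb Z_p$. Put

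$$W=\bigoplus_eW_e,\qquad n_0=\dim W=Nk,\qquad n=pn_0 .$$

**Noise.** By Bertrand's postulate, choose a prime $q$ with

$$\frac{\delta Dk}{4r}\le q^2\le\frac{\delta Dk}{r}.\tag{9}$$

For a sufficiently large constant $k$ we have $q\ge4rp/\delta$, and so $q^3\ge Dpk$.

Following DeVore [10], take the normalized indicator vectors of the graphs of polynomials of degree at most two over $\mathbb F_q$. These are $q^3$ unit vectors in $\mathbb R^{q^2}$, with rational pairwise inner products in $[0,2/q]$. For each variable $\chi$, assign distinct such vectors $f_{j,\chi}$ to the $Dpk$ nodes in the cells containing $\chi$.

Give every literal its own copy of $\mathbb R^{q^2}$. In application $t$, a node $j$ in block $b$ of cell $e$ *uses* the $r$ literals of $\alpha_e(b+t)$. Its noise is the unit vector

$$z_j=r^{-1/2}\sum_{\chi\in e}f_{j,\chi},$$

where each summand is placed in the space of the corresponding literal.

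**Readings.** Let $a_0$ be one further unit vector. The line through $a_0$, the space $W$ and the literal spaces are mutually orthogonal. Choose a positive rational unit vector $(c_0,c_1,c_2)$ with $c_2\le\delta$ and $c_1\le c_2\delta/p$. Define

$$a_j=\begin{cases}\sqrt\sigma\,g_j+\sqrt{1-\sigma}\,z_j,& j\text{ primary},\\ c_0a_0+c_1g_j+c_2z_j,&\text{otherwise}.\end{cases}$$

The non-primary readings are nearly identical. They reveal useful information about $W$ only if their noise can be cancelled.

Let $K_t$ be the Gram matrix of these vectors for application $t$. It is rational, has unit diagonal, and is computable in polynomial time. Set $w_t=1/p$ and $c=1$.

### 6.2 Satisfiable instances

LEMMA 5. *If the Label Cover instance is satisfiable, the nodes can be partitioned into sets $A_t$ of size $n_0$ with $\operatorname{err}_t(A_t)\le\beta(1-\sigma)+O(\delta)$ for every $t$.*

PROOF. A satisfying labeling gives each cell an assignment $\alpha_e(b_e)$. Allocate block $b_e-t$ of that cell to application $t$.

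The nodes of $A_t$ use one literal per variable. By (9), their noise vectors lie in a space of dimension at most $r|Y|q^2\le\delta n_0$. Their $n_0$ readings are linearly independent, by Lemma 4(a). So the span of these readings meets $W$ in a subspace of codimension at most $\delta n_0+1$ in $W$.

Project onto this subspace. By Lemma 4(b), the primary nodes have total error at most

$$\beta n(1-\sigma)+(\beta+\delta)p(\delta n_0+1).$$

Every non-primary reading is within distance $O(\delta)$ of a selected one. Dividing by $n$, with $k\ge1/\delta$, gives the claim. □

### 6.3 Unsatisfiable instances

LEMMA 6. *Suppose that every labeling satisfies at most an $s$ fraction of the edges. Let $|A|\le n_0/\delta$, and let $A'$ be the set of primary nodes of $A$. Then for every application $t$,*

$$\operatorname{err}_t(A)\ge\beta\big(1-\sigma h(|A'|/n_0)\big)-O(\sqrt\delta).$$

PROOF. Call a literal *heavy* if more than $\delta^4q^2$ nodes of $A$ use it, and *light* otherwise. Call a cell *bad* if one of its assignments contains two heavy literals, and *good* otherwise.

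**Part 1: At most $5\delta N$ cells are bad.** By (9), the number of heavy literals is at most $r|A|/(\delta^4q^2)\le4\delta^{-8}|Y|$. Thus at most $4\delta|Y|$ variables have more than $T=\delta^{-9}$ heavy labels. Set aside the at most $4\delta N$ cells containing them.

Fix positions $i\ne i'$. Label each $u\in Y$ by a random heavy label of $(u,i)$. Label each $v\in Y'$ by choosing a random neighbor $u'$ and projecting a random heavy label of $(u',i')$. Use an arbitrary label whenever a list is empty.

Suppose that $\gamma N$ of the remaining cells have heavy labels with equal projections at positions $i,i'$. Then this labeling satisfies at least a $\gamma/T^2$ fraction of the edges in expectation, so $\gamma\le T^2s$. Summing over pairs of positions, at most $r^2T^2sN=\delta N$ of the remaining cells are bad.

**Part 2: The noise remains unexplained.** Suppose that the literal $\lambda$ is used by $n_\lambda$ nodes, of which $s_\lambda$ lie in $A$. Write $f_j$ for their vectors in its space. Let $P_\lambda$ project onto the span of the $s_\lambda$ selected vectors.

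The range of $P_A$ lies in the orthogonal sum of $\mathbb Ra_0$, $W$ and the ranges of the $P_\lambda$. Hence $\|P_Az_j\|^2$ is at most the average of $\|P_\lambda f_j\|^2$ over the literals that $j$ uses. For a light literal,

$$\sum_j\|P_\lambda f_j\|^2\le\sqrt{s_\lambda}\,\Big\|\sum_jf_jf_j^\top\Big\|_F\le\sqrt{s_\lambda\big(n_\lambda+4n_\lambda^2/q^2\big)}\le\sqrt{s_\lambda n_\lambda}+2\delta^2n_\lambda .$$

We have $\sum_\lambda s_\lambda=r|A|$ and $\sum_\lambda n_\lambda=rn$. A node in a good cell uses at most one heavy literal. Therefore

$$\frac1n\sum_j\|P_Az_j\|^2\le5\delta+\frac1r+\sqrt{|A|/n}+2\delta^2=O(\delta).\tag{10}$$

**Part 3: The noise hides the signal.** Let $Z$ be the Gram matrix of $(z_j)_{j\in A}$. Dropping the heavy components gives $Z\succeq L+E$. Here $L$ is diagonal, $L_{jj}$ is the fraction of the literals of $j$ that are light, and $E$ is the off-diagonal part of the Gram matrix of the light components.

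By Cauchy–Schwarz, each row of $E$ has squared norm at most $\delta^4q^2\cdot4/q^2$. So $\|E\|_F^2\le4\delta^3n_0$, and at most $4\delta n_0$ eigenvalues of $E$ are below $-\delta$. Let $Z'\succeq0$ cancel exactly those eigenvalues.

A row of $E$ vanishes when $L_{jj}=0$. All other nodes have $L_{jj}\ge1/r=\delta$, and nodes in good cells have $L_{jj}\ge1-\delta$. Consequently

$$Z+Z'\succeq(1-2\delta)I_{\rm good},\qquad \operatorname{rank}Z'\le4\delta n_0,\tag{11}$$

where $I_{\rm good}$ is the diagonal indicator of the nodes in good cells.

Now regard the vectors as jointly Gaussian variables, so that $W$ represents a standard Gaussian vector $X\in\mathbb R^{n_0}$. Let $P_W$ project onto $W$. The covariance of $X$ given the readings in $A$ has trace $n_0-\operatorname{tr}(P_AP_W)$. We bound this trace from below by changing the observations three times.

- Reveal $a_0$. This cannot increase the trace. After rescaling, the readings become $\sqrt{\theta_j}\langle g_j,X\rangle+z_j$, where $\theta_j=\theta$ for primary nodes and $\theta_j\le(\delta/p)^2$ otherwise.
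- Add independent Gaussian noise with covariance $Z'$. This increases the trace by at most $\operatorname{rank}Z'$. Indeed, revealing the added noise undoes the change, so the two conditional covariances differ by a matrix of at most that rank and of norm at most one.
- Reduce the noise covariance to $(1-2\delta)I_{\rm good}$. By (11), this cannot increase the trace.

The cells are now independent, so

$$n_0-\operatorname{tr}(P_AP_W)\ge\sum_{e\text{ good}}\operatorname{tr}\Big(I+\frac1{1-2\delta}\sum_{j\in A\cap e}\theta_jg_jg_j^\top\Big)^{-1}-4\delta n_0 .$$

Removing the factor $1/(1-2\delta)$ changes each trace by at most $2\delta k$. Removing the non-primary terms then changes it by at most their total trace, which is at most $\delta k$. Lemma 4(c), Part 1 and the concavity of $h$ give

$$\operatorname{tr}(P_AP_W)\le n_0\big(h(|A'|/n_0)+O(\delta)\big).\tag{12}$$

**Part 4: The error.** By Lemma 4(b) and (12),

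$$\frac1n\sum_{j\text{ primary}}\|P_Ag_j\|^2\le\beta h(|A'|/n_0)+O(\delta).$$

Together with (10) and Cauchy–Schwarz, this yields

$$\frac1n\sum_{j\text{ primary}}\|P_Aa_j\|^2\le\beta\sigma h(|A'|/n_0)+O(\sqrt\delta).$$

There are $\beta n$ primary nodes, each of unit variance, so the lemma follows. □

### 6.4 The thresholds

PROOF OF THEOREM 2. In the satisfiable case, Lemma 5 gives $\mathbf{Opt}\le\beta(1-\sigma)+O(\delta)$.

In the other case, consider any allocation. At most $\delta p$ applications receive more than $n_0/\delta$ nodes, and the average of $|A_t'|/n_0$ is at most $\beta$. Lemma 6, the concavity of $h$ and (8) give

$$\mathbf{Opt}\ge\beta\big(1-\sigma h(\beta)\big)-O(\sqrt\delta)=\beta R(\sigma,\beta)-O(\sqrt\delta).$$

The admissible pairs $(\sigma,\beta)$ are dense, and $R$ is continuous. Choose a pair close to the one in (2), and then take the parameter $\delta$ of the construction sufficiently small. □

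PROOF OF THE LOWER BOUND IN THEOREM 4. Take $\beta=1$ and $\sigma$ close to $1-\varepsilon$. Keep one application and give it the budget $n_0$. Lemmas 5 and 6 give a gap between $1-\sigma+O(\delta)$ and $\Phi_1(1-\sigma)-O(\sqrt\delta)$. □

COROLLARY 1. *Fix $0<\phi\le\sigma_0$ and $\delta>0$. For each of $(P_1)$, $(P_2)$ and $(P_3)$, it is NP-hard to distinguish optimal QoM at least $\phi-\delta$ from optimal QoM at most $\phi^2+\delta$. In particular, approximating QoM within any constant factor is NP-hard.*

PROOF. For these values of $\phi$, the curves $\Phi$ and $\Phi_1$ agree at $1-\phi$. The number $y=1-\Phi_1(1-\phi)$ satisfies $0\le y\le\phi$ and $y(1+\phi-y)=\phi^2$. Hence $y\le\phi^2$. Apply Theorems 2 and 4, recalling that $(P_2)$ is a special case of $(P_1)$. □

Thus the square in Theorem 3 is necessary. Also, the constant guarantee that [22] obtains under submodularity cannot hold in polynomial time for all covariances, unless NP = RP.

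## 7. CONCLUSION

For arbitrary covariances and equal slot capacities, $\Phi$ is the approximation threshold of multi-application allocation as the largest weight tends to zero. Balanced determinantal sampling attains it, and improving on it is NP-hard. For one application with a cardinality constraint, the threshold is $\Phi_1$. The two curves agree when the optimal error is at least $0.2451\ldots$ and separate below that value. As the optimal error tends to zero, a single application can approach zero error efficiently, whereas sharing forces a worst-case error of $1/4$.

We have not determined the exact curve for a fixed small number of applications, where the term $2\sqrt{w_{\max}}$ matters. Under unequal demands and interference, we have determined only the order in $\phi$. Finally, the hard covariances rely on exact cancellation, so particular spatial kernels may allow better guarantees, as Gaussian free fields do [11, 17].
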